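# The Path-TSP with Several Paths: Demidenko and Van der Veen Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Path-TSP asks for a shortest Hamiltonian path between two given cities. It is polynomially solvable if the symmetric distance matrix is a Demidenko matrix or a Van der Veen matrix. We ask what happens when the cities are visited by $k$ paths, and we answer this question in two settings. In the first, $k$ exceptional cities with arbitrary symmetric distances are added to $n$ cities with such a matrix. We find a shortest tour in $2^{O(k)}n^6$ time in the Demidenko case and in $2^{O(k)}n^3$ time in the Van der Veen case. The case $k=1$ contains the Path-TSP. In the second setting, each of $k$ salesmen has a prescribed start city and end city. For both classes we solve this problem in $n^{O(k)}$ time. We also show that it is W[1]-hard with respect to $k$, even for metrics which belong to both classes. The algorithms take the numbering of the cities, and the set of exceptional cities, as part of the input.

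**Keywords:** *combinatorial optimization, Path-TSP, Multi-Path TSP, parameterized complexity, Demidenko matrix, Van der Veen matrix.*

## 1 Introduction

An instance of the Path-TSP consists of $n$ cities, a symmetric distance matrix and two cities $s$ and $t$. The task is to find a shortest path from $s$ to $t$ through all cities. The problem is NP-hard, but Çela, Deineko and Woeginger [3, 4] solve it in $O(|t-s|n^5)$ time on Demidenko matrices and in $O(n^3)$ time on Van der Veen matrices.

These results can be read in two ways. An $(s,t)$-path is a tour through one additional city which is close to $s$ and $t$ only. So they say that two classical solvable cases of the TSP tolerate one particular city which violates the matrix conditions. Do they tolerate $k$ arbitrary cities? An $(s,t)$-path is also the route of one salesman. Can we route $k$ salesmen, each with his own start and end? In both questions the structured cities are visited by up to $k$ paths. In the first the paths only have to fit together into a tour, while in the second the pairing of their ends is prescribed.

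The closest results we know on the first question concern two subclasses of the Demidenko matrices. Deineko, Hoffmann, Okamoto and Woeginger [6] solve the planar Euclidean TSP in $O(2^kk^2n)$ time if only $k$ points lie inside the convex hull. They use the fact that the whole optimal tour is free of crossings, so the inner points must obey the geometry too. Golovach et al. [7] decide Hamiltonicity in $2^{O(k\log k)}n^{O(1)}$ time for graphs which become proper interval graphs after deleting $k$ vertices. This corresponds to special Demidenko matrices with entries 0 and 1. The second question concerns the problem known as Multi-Path TSP, whose approximability has been studied recently [1, 5]. We know of no earlier work on either question for general Demidenko or Van der Veen matrices with $k\ge2$.

**Our contribution.** We show that the two questions have different answers.

| | Demidenko | Van der Veen |
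|---|---|---|
| (a) $k$ exceptional cities, symmetric distances | $2^{O(k)}n^6$ | $2^{O(k)}n^3$ |
| (b) $k$ prescribed pairs of end cities | $n^{O(k)}$, W[1]-hard | $n^{O(k)}$, W[1]-hard |

For every fixed $k$, the bounds in (a) equal the worst-case bounds of [3] for a single path.

The starting point is the elimination of forbidden pairs of arcs in [3, 4]. For Demidenko matrices we also use exchanges which are infeasible on their own but feasible in pairs. In (a) they lead to an optimal tour for which the structured cities can be split recursively into intervals, each joined to the other structured cities by at most *two* edges, whatever the value of $k$. In (b) we obtain the bound $O(k)$ instead of two, by an averaging argument. Dynamic programming then gives the algorithms. In (a) it uses the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [2]. A related principle, that circular drawings with simple crossing patterns have small treewidth, appears in [8].

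The hardness proof goes through disjoint paths in acyclic digraphs. That problem is W[1]-hard by a result of Slivkins [10]. Jacob, Włodarczyk and Zehavi [9] adapted his construction to Hamiltonian cycles in nearly acyclic digraphs, encoding a clique of size $q$ with a parameter of order $q^2$. Our reduction needs only $4q$ salesmen. Hence the exponent in (b) cannot be reduced to $o(k)$ unless the same is possible for the clique problem.

## 2 Definitions and Notations

**Definition 1** *Let $C=(c_{ij})$ be a symmetric $n\times n$ matrix. It is a* Demidenko matrix *if*
$$c_{ij}+c_{lm}\le c_{il}+c_{jm}\qquad\text{whenever } i<j<l<m, \tag{1}$$
*and a* Van der Veen matrix *if*
$$c_{ij}+c_{lm}\le c_{im}+c_{jl}\qquad\text{whenever } i<j<l<m. \tag{2}$$

**Definition 2** *Let $C$ be the distance matrix of the* ordinary *cities $1,\dots,n$, where $n\ge2$, and let $k\ge1$.*

*(a) In the* TSP with $k$ exceptional cities *there is a set $X$ of $k$ further cities. The distances involving $X$ are symmetric but otherwise arbitrary. A solution is a tour through all $n+k$ cities.*

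*(b) In the* $k$-Path-TSP *we are given $2k$ distinct ordinary cities $s_1,t_1,\dots,s_k,t_k$, the* terminals. *A solution consists of $k$ vertex-disjoint paths, the $i$-th leading from $s_i$ to $t_i$, which together visit all cities.*

*In both problems we seek a solution of minimum total length.*

Additions and comparisons of distances take unit time.

An edge between two ordinary cities is a *chord*. A chord *covers* the real numbers strictly between its ends. When we say that chords are nested, are disjoint, or meet a set, we refer to these open intervals. Chords $\{i,l\}$ and $\{j,m\}$ with $i<j<l<m$ *cross*, and *uncrossing* them means replacing them by $\{i,j\}$ and $\{l,m\}$. Any two chords are nested, are disjoint, or cross. Whether they cross depends only on the cyclic order of $1,\dots,n$.

We orient each path and tour. Its chord $(a,b)$ is *increasing* if $a<b$ and *decreasing* otherwise. An inner city of a path is a *peak* (*valley*) if both its neighbours are smaller (larger). If $(a,b)$ and $(a',b')$ lie on the same path or tour and have four distinct ends, then replacing them by $\{a,a'\}$ and $\{b,b'\}$ gives another solution. We call this a *reversal*.

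The *span* of a solution is the sum of $|i-j|$ over its chords $\{i,j\}$. This is the potential used in [4]. A solution is *reduced* if it is optimal and has minimum span among the optimal solutions.

**Definition 3** *An* interval (circular interval) *is a nonempty set of ordinary cities which are consecutive (cyclically consecutive). Given a solution, let $\delta(I)$ be the set of its chords with exactly one end in $I$. An interval $I$ is* $w$-decomposable *if $|\delta(I)|\le w$ and $I$ is either a single city or the disjoint union of two $w$-decomposable intervals. The solution has* width at most $w$ *if $\{1,\dots,n\}$ is $w$-decomposable.*

Edges at exceptional cities are not counted in $\delta(I)$. In the next definition, $+$ denotes the union of multisets.

**Definition 4** *The* deficit *of a city in an edge set $F$ is its degree in a solution (one for terminals, two otherwise) minus its degree in $F$. A* fragment *is a tour or a union of vertex-disjoint paths, with no negative deficit. A* completion *of $F$ is a set $F'$ such that $F+F'$ is a solution. A family of fragments* represents *$F$ if every completion of $F$ also completes some member of the family which is no longer than $F$.*

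Fragments with a common completion have the same degrees. Replacing first $F_1$ and then $F_2$ in a solution gives the following rule.

**(R)** If $\mathcal F_1$ represents $F_1$ and $\mathcal F_2$ represents $F_2$, then for every edge set $E$ the sum $F_1+F_2+E$ is represented by the fragments $F_1^*+F_2^*+E$ in which $F_i^*\in\mathcal F_i$ has the same degrees as $F_i$.

To *prune* a family means to delete members which are represented by the remaining ones. A pruned family still represents everything it represented before. We store a fragment by its length, its degrees, the pairing of the ends of its paths, and pointers to its parts.

**Lemma 2.1** *If an instance of the $k$-Path-TSP has an optimal solution of width at most a given number $w$, then it can be solved in $n^{O(k+w)}$ time.*

*Proof.* For every interval $I$ we compute a family $\mathcal F(I)$ of fragments inside $I$ in which the cities of $I$ have total deficit at most $w$. For a single city we take the empty fragment. Otherwise we try all splits of $I$ into intervals $I_1,I_2$ and all sums $F_1+F_2+E$, where $F_i\in\mathcal F(I_i)$ and $E$ consists of at most $w$ edges between $I_1$ and $I_2$.

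Fragments with equal degrees and equal pairings have the same completions, so we keep only a shortest one. There are $n^{O(w)}$ degree vectors and at most $2k+w$ path ends, which gives the time bound. By (R) and induction, $\mathcal F(I)$ represents the part of the optimal solution inside $I$ whenever $I$ is $w$-decomposable. Hence $\mathcal F(\{1,\dots,n\})$ contains an optimal solution. ∎

For tours one can prune much more. We include the short proof.

**Lemma 2.2** (Bodlaender et al. [2]) *In problem (a), consider $2^u+1$ fragments with the same degrees and with exactly $u$ cities of degree one. In $2^{O(u)}$ time one can find one of them which is represented by the others.*

*Proof.* For $u=0$ take a longest one. Otherwise let $U$ be the set of cities of degree one and fix $z\in U$. To a fragment $F$ with set of ends $U$ assign a vector $\chi_F$ over $GF(2)$, indexed by the subsets of $U$ containing $z$. Its entry is 1 if the subset is a union of pairs of $F$.

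If $F+F'$ consists of $r$ cycles, then $\chi_F\cdot\chi_{F'}=2^{r-1}\bmod 2$. So this product is 1 exactly if $F+F'$ is a tour. By Gaussian elimination find a nonempty subfamily whose vectors sum to zero, and let $F$ be a longest member of it. Every completion of $F$ completes a second member of the subfamily. ∎

By inserting candidates one at a time, we can thus keep at most $2^u$ fragments per degree vector, at a cost of $2^{O(u)}$ per candidate.

## 3 Several paths on Demidenko distance matrices

In this section $C$ is a Demidenko matrix. Part (ii) of the first lemma is the exclusion of forbidden pairs from [3, 4].

**Lemma 3.1** *A reduced solution of either problem has the following properties.*

*(i) No nonempty sequence of uncrossings turns it into a solution.*

*(ii) Two crossing chords of the same path or tour have opposite directions.*

*Proof.* An uncrossing decreases the span and, by (1), does not increase the length. This gives (i). Uncrossing two chords of the same path or tour with the same direction is a reversal, which gives (ii). ∎

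The intermediate edge sets in (i) need not be solutions, and they may contain double edges. Observe also that uncrossing chords $(a,b)$ and $(a',b')$ of opposite directions produces $(a,b')$ and $(a',b)$.

We now treat the two problems in turn.

**Case (a): exceptional cities.** The key property is that every crossing marks a cut of size two.

**Lemma 3.2** *If two chords $e,f$ of a reduced tour cross, then $\delta(A)=\{e,f\}$ for some circular interval $A$.*

*Proof.* Let $e=(a,b)$ and $f=(a',b')$. They have opposite directions, so uncrossing them splits the tour into a cycle $T_1$ containing $(a,b')$ and a cycle $T_2$ containing $(a',b)$. No chord of $T_1$ crosses a chord of $T_2$. Otherwise a second uncrossing would merge the two cycles into a tour, contrary to Lemma 3.1(i).

Place $1,\dots,n$ in this order on a circle and draw the chords of $T_1$ and $T_2$ as straight segments. Let $Z$ be the connected component of this drawing which contains the segment $ab'$. It contains no point of a segment of $T_2$. Call the maximal circular intervals of cities outside $Z$ *gaps*.

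A segment which is not part of $Z$ is disjoint from $Z$. Since $Z$ is connected, it lies on one side of that segment, so both ends of the segment belong to the same gap. In particular $a'$ and $b$ lie in one gap $A$, and no chord of $T_1$ or $T_2$ has exactly one end in $A$. As $a,b'\notin A$, the original tour has $\delta(A)=\{e,f\}$. ∎

By Lemma 3.1(ii), no three chords of a reduced tour cross pairwise. So the next lemma applies to its chords. We use Definition 3 for arbitrary multigraphs on $\{1,\dots,n\}$.

**Lemma 3.3** *Let $G$ be a loopless multigraph on $\{1,\dots,n\}$, $n\ge2$, with all degrees at most two. Suppose that*

*(A) no three edges cross pairwise, and*

*(B) every pair of crossing edges equals $\delta(A)$ for some circular interval $A$.*

*Then $\{1,\dots,n-1\}$, and hence also $\{1,\dots,n\}$, is 2-decomposable.*

*Proof.* We use induction on $n$. The cases $n\le3$ are immediate, so let $n\ge4$. For a circular interval $A$ with complement $\bar A$, let $G/A$ arise by contracting $A$ to one vertex and deleting the edges inside $A$. Edges which cross in $G/A$ also cross in $G$, so $G/A$ satisfies (A).

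It suffices to find $A$ with $2\le|A|\le n-2$ and $|\delta(A)|\le2$ such that both $G/A$ and $G/\bar A$ satisfy (B). Indeed, we may then assume that $n\notin A$. Induction for $G/\bar A$, with the contracted vertex numbered last, shows that $A$ is 2-decomposable. We substitute this decomposition for the contracted vertex in the decomposition which induction gives for $G/A$.

Suppose first that $G$ has no crossing. Choose an edge $\{i,j\}$ with $j-i>0$ minimal, or put $i=1$ if there is no edge. Either $j=i+1$ or the vertex $i+1$ is isolated. Hence $A=\{i,i+1\}$ has the required properties.

Now suppose that $e$ and $f$ cross, and take $A$ with $\delta(A)=\{e,f\}$. Both $A$ and $\bar A$ have at least two vertices. By symmetry it is enough to check (B) for $G/A$.

Let $g,h$ cross in $G/A$, and take a circular interval $B$ with $\delta(B)=\{g,h\}$ in $G$. At most one of $g,h$ has an end in $A$. We can therefore choose the names so that $h\notin\{e,f\}$ and $e\notin\{g,h\}$. After complementing $B$ if necessary, both ends of $e$ lie in $B$. Then $B'=A\cup B$ is a circular interval, and
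$$h\in\delta(B')\subseteq\{f,g,h\}.$$
We claim that $\delta(B')=\{g,h\}$. This proves (B) for $G/A$, since $B'\supseteq A$.

If $f\ne g$, then $g$ has no end in $A$, so $g\in\delta(B')$. The edge $f$ is not in $\delta(B)$ and crosses $e$, so both its ends lie in $B$. The claim follows.

If $f=g$, suppose that $f\notin\delta(B')$. Then each of $e,f,h$ has one end in $B\setminus A$, and their other ends lie in $A\cap B$, $A\setminus B$ and $\overline{B'}$, respectively. The four nonempty sets
$$A\cap B,\qquad A\setminus B,\qquad \overline{B'},\qquad B\setminus A$$
follow each other in this order in one direction around the circle. Hence two of the three edges cross exactly if their ends in $B\setminus A$ appear in the same order as their other ends. Since $e$ crosses $f$ and $f$ crosses $h$, the edge $e$ crosses $h$. This contradicts (A). ∎

**Theorem 1** *If $C$ is a Demidenko matrix, then the TSP with $k$ exceptional cities has an optimal tour of width at most two. An optimal tour can be found in $2^{O(k)}n^6$ time.*

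*Proof.* By Lemmas 3.1–3.3, a reduced tour $T$ has width at most two. For an interval $I$, let $T_I$ consist of the edges of $T$ inside $I$ and between $I$ and $X$. The total deficit of $I$ in $T_I$ is $|\delta(I)|$.

For every $I$, in order of size, we compute a family $\mathcal F(I)$ of fragments. Their edges lie inside $I$ or between $I$ and $X$, and the total deficit of $I$ is at most two. There are $O(3^kn^2)$ possible degree vectors, each with at most $k+2$ cities of degree one. Pruning by Lemma 2.2 leaves $2^{O(k)}$ fragments for each of them.

For every ordinary city $v\notin I$ we also compute a family $\mathcal F(I,v)$. It arises by pruning the fragments $F+\{\{u,v\}\}$, where $F\in\mathcal F(I)$ and $u\in I$ has positive deficit. Here the total deficit of $I$ is at most one, so $|\mathcal F(I,v)|\le2^{O(k)}n$. These auxiliary families take $2^{O(k)}n^5$ time in total.

For $I=\{i\}$, the candidates for $\mathcal F(I)$ are the sets of at most two edges from $i$ to $X$. For a larger $I$ we try every split into intervals $I_1,I_2$ and form two kinds of candidates:

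1. $F_1+F_2$, where $F_1\in\mathcal F(I_1)$, $F_2\in\mathcal F(I_2)$, and the deficits of $I_1$ and $I_2$ add up to at most two.
2. $F_1+F_2+E$, where $F_2\in\mathcal F(I_2)$, the city $v\in I_2$ has positive deficit in $F_2$, and $F_1\in\mathcal F(I_1,v)$. The set $E$ is empty or is one edge between cities of $I_1$ and $I_2$ which still have positive deficit.

We discard candidates which are not fragments or violate the deficit bound, and we prune the rest. A split gives $2^{O(k)}n^2$ candidates of the first kind and $2^{O(k)}n^3$ of the second. There are $O(n^3)$ splits altogether, which gives the time bound.

If $I$ splits into 2-decomposable intervals $I_1,I_2$, then $T$ has at most two edges between them. So, by (R) and induction, $\mathcal F(I)$ represents $T_I$ for every 2-decomposable $I$.

Finally, start from $\mathcal F(\{1,\dots,n\})$ and process the edges inside $X$ one by one. For each edge, keep every fragment both with and without that edge, discard non-fragments, and prune. The resulting family represents $T$ and therefore contains an optimal tour. ∎

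**Case (b): prescribed pairs.** Here the exchanges must preserve the pairing of the terminals, and the proof of Lemma 3.2 no longer applies. We use a weaker restriction on crossings. A *chain* is a set of pairwise nested chords.

**Lemma 3.4** *The chords of a reduced solution of the $k$-Path-TSP can be partitioned into $4k$ (possibly empty) chains and a remainder such that*

*(i) every real number is covered by at most $2k$ chords of the remainder, and*

*(ii) there are no three chords of one chain which all cross the same three chords of another chain.*

*Proof.* Consider one path, leading from $s$ to $t$. By Lemma 3.1(ii), its increasing chords are pairwise nested or disjoint. No two of them have the same left end or the same right end. Hence an increasing chord which covers one end of another increasing chord covers both its ends.

The increasing chords which contain no other increasing chord of the path are pairwise disjoint. We put them into the remainder. We claim that every other increasing chord covers $s$ or $t$.

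Suppose that $(a,b)$ contains the increasing chord $(a',b')$ and covers neither $s$ nor $t$. Following the path backward from $a'$ and forward from $b'$, we find a valley $v$ and a peak $p$ with $a<v<p<b$. Among all valleys and peaks of the path satisfying these inequalities, choose $v,p$ with $p-v$ minimal. Then no peak, valley or end of the path lies strictly between $v$ and $p$.

Walk backward from $p$ along increasing chords. The walk cannot stop strictly between $v$ and $p$. If it used a chord covering $v$, then the maximal increasing subpath starting at $v$ would stay under that chord. That subpath would end strictly between $v$ and $p$, which is impossible. So the walk reaches $v$, and $v$ precedes $p$ on the path. The reversed path has the same peaks and valleys, and the same argument shows that $p$ precedes $v$. This contradiction proves the claim.

The increasing chords covering $s$ are nested, and so are those covering $t$. This gives two chains. Treating the decreasing chords and the other paths in the same way gives $4k$ chains and proves (i).

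For (ii), suppose that $e_1,e_2,e_3$ from one chain all cross $f_1,f_2,f_3$ from another.

If the chains belong to different paths, reverse one path if necessary so that the chains have opposite directions. Number the chords in the order of their paths. Uncrossing $e_1$ with $f_1$ and $e_2$ with $f_2$ exchanges the middle parts of the two paths. The result is a solution, contrary to Lemma 3.1(i).

If the chains belong to the same path, they have opposite directions. Along the path, either two of the $f_j$ lie between $e_1$ and $e_2$, or two of them do not. So there are four chords $g_1,g_2,g_3,g_4$, in path order, with one of the patterns $effe$, $eeff$, $feef$, $ffee$. In each case $g_1$ crosses $g_3$ and $g_2$ crosses $g_4$. Let $P_0,\dots,P_4$ be the pieces into which these chords cut the path. The two uncrossings produce the path $P_0P_3P_2P_1P_4$, again contrary to Lemma 3.1(i). ∎

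A chain may cover a point arbitrarily often. The next lemma finds a point which the average chain covers only a bounded number of times.

**Lemma 3.5** *Consider $\kappa$ chains satisfying Lemma 3.4(ii). Let $J$ be a bounded closed real interval such that at most two chords of each chain cover all of $J$. Then some $x\in J$ is covered by at most $10\kappa$ chords of these chains.*

*Proof.* Let $Q=[u,v]$ be a closed interval, possibly a single point. The *rank* of a chord $e$ with respect to $Q$ is the number of chords in its chain which contain $e$ and do not cover all of $Q$, including $e$ itself. So $e$ has rank 0 exactly if it covers $Q$. Call $e$ *deep for $Q$* if its rank is at least 5.

We first show the following, for every $\rho\ge1$:
$$\text{two meeting chords of rank at least }\rho+2\text{ lie in a common chord of rank at least }\rho. \tag{3}$$
This is clear if they belong to the same chain. Otherwise take each of them together with the next two larger chords of its chain. These six chords have a common point and have rank at least $\rho$. By Lemma 3.4(ii), some chord of the first triple does not cross some chord of the second. These two are nested, and the larger one proves (3).

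Applying (3) twice shows that no deep chord meets both a deep chord covering $u$ and a deep chord covering $v$. Otherwise a chord of rank at least 1 would cover $Q$.

Let $u'$ be the largest right end of a deep chord covering $u$, and let $u'=u$ if there is none. Let $v'$ be the smallest left end of a deep chord covering $v$, and let $v'=v$ if there is none. Deep chords do not cover $Q$, so $[u,u']$ and $[v',v]$ lie in $Q$. Call them the *children* of $Q$. They have two properties.

1. No chord which is deep for $Q$ covers a whole child. This follows from the choice of $u'$ and $v'$.
2. For each chain, at least one child meets no chord of that chain which is deep for $Q$. Indeed, a deep chord meeting $[u,u']$ meets a deep chord covering $u$, and likewise for $[v',v]$. So the largest deep chord of the chain cannot meet both children.

Put $J_0=J$, and let $J_{r+1}$ be one of the two children of $J_r$, chosen by a fair coin. Let $x$ be the smallest point of $\bigcap_rJ_r$. Fix a chain. It has at most four chords of rank $1,\dots,4$ with respect to any interval. By property 1, at most $2+4r$ of its chords cover $J_r$.

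Let $\theta$ be the first $r\ge1$ such that $J_r$ meets no chord of the chain which is deep for $J_{r-1}$. By property 2 we have $\Pr(\theta>r)\le2^{-r}$, so $\mathbb E\,\theta\le2$. A chord of the chain which covers $x$ is not deep for $J_{\theta-1}$. Hence there are at most $2+4(\theta-1)+4$ such chords, and their expected number is at most 10. Summing over the chains proves the lemma. ∎

**Theorem 2** *If $C$ is a Demidenko matrix, then the $k$-Path-TSP has an optimal solution of width at most $102k$. An optimal solution can be found in $n^{O(k)}$ time.*

*Proof.* Take a reduced solution and the partition of Lemma 3.4. We show that every interval $I$ with $|I|\ge2$ and $|\delta(I)|\le102k$ splits into two intervals which satisfy the same bound on $\delta$. Starting from $\{1,\dots,n\}$, this proves the width bound, and Lemma 2.1 gives the algorithm.

If $|\delta(I)|\le102k-2$, split off the first city of $I$. Otherwise $|\delta(I)|\ge101k$. Sort the chords of $\delta(I)$ by their ends in $I$, and set aside the first $44k$ and the last $44k$. At least $13k$ chords are left. Each covers $\min I-\frac12$ or $\max I+\frac12$, so at most $4k$ of them belong to the remainder. Hence three of them belong to one chain. Let $J$ be the smallest closed real interval containing the ends of these three chords in $I$.

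A chord with both ends in $I$ which covers $J$ crosses all three. Their own chain contains no such chord, and by Lemma 3.4(ii) every other chain contains at most two. Apply Lemma 3.5 to the chains restricted to chords with both ends in $I$. Together with Lemma 3.4(i), this gives a point $x\in J$ covered by at most $40k+2k$ chords with both ends in $I$.

Let $I_1=\{i\in I:i\le x\}$ and $I_2=I\setminus I_1$. The set $I_1$ contains $\min J$. The set $I_2$ is nonempty, because at most two of the last $44k$ chords end at $x$. Every chord of $\delta(I_1)$ is of one of three types:

- It lies in $\delta(I)$ and its end in $I$ is smaller than $x$. This excludes the last $44k$ chords, so there are at most $58k$ of this type.
- It has both ends in $I$ and covers $x$. There are at most $42k$ of these.
- It has an end at $x$. There are at most two of these.

Hence $|\delta(I_1)|\le100k+2\le102k$. The same count, with "larger than $x$" and the first $44k$ chords, applies to $I_2$. ∎

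## 4 Several paths on Van der Veen distance matrices

For this class single exchanges suffice. The following lemma adapts the forbidden pairs of [3, Section 4] to our two problems.

**Lemma 4.1** *Let $C$ be a Van der Veen matrix. In a reduced solution of either problem, an ordinary city is covered by at most one increasing and at most one decreasing chord of each path or tour.*

*Proof.* Suppose that two chords of the same path or tour have the same direction and cover the city $p$. Their ends are distinct, say $i<j<p<l<m$. The reversal replaces them by $\{i,j\}$ and $\{l,m\}$ and decreases the span. It remains to see that it does not increase the length.

For nested chords this is (2). For crossing chords, apply (2) to $i,j,p,l$ and to $j,p,l,m$:
$$c_{ij}+c_{pl}\le c_{il}+c_{jp},\qquad c_{jp}+c_{lm}\le c_{jm}+c_{pl}.$$
The sum of these inequalities is $c_{ij}+c_{lm}\le c_{il}+c_{jm}$, as required. ∎

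**Theorem 3** *If $C$ is a Van der Veen matrix, then (a) the TSP with $k$ exceptional cities can be solved in $2^{O(k)}n^3$ time, and (b) the $k$-Path-TSP can be solved in $n^{O(k)}$ time.*

*Proof.* (a) Let $T$ be a reduced tour. Let $T_p$ consist of its edges inside $\{1,\dots,p\}$ and between this set and $X$. The total deficit of $\{1,\dots,p-1\}$ in $T_p$ is the number of chords covering $p$. By Lemma 4.1 it is at most two.

Let $\mathcal F_0$ contain only the empty fragment. To obtain $\mathcal F_p$, extend each member of $\mathcal F_{p-1}$ in all ways by at most two edges which join $p$ to $X$ or to smaller cities of positive deficit. Keep the fragments in which $\{1,\dots,p-1\}$ has total deficit at most two, and prune by Lemma 2.2.

For each $p$ there are $O(3^kn^2)$ degree vectors, each with at most $k+3$ cities of degree one. A fragment has $O(k^2)$ extensions, so the total time is $2^{O(k)}n^3$. By (R) and induction, $\mathcal F_p$ represents $T_p$. The edges inside $X$ are then added as in Theorem 1.

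(b) Every chord of $\delta(\{1,\dots,p\})$ covers $p$ or ends at $p$. By Lemma 4.1 a reduced solution has at most $2k+2$ such chords. Splitting off the last city repeatedly shows that its width is at most $2k+2$, and Lemma 2.1 applies. ∎

## 5 The hardness of prescribed pairs

We first observe that the intersection of the two matrix classes can encode every acyclic digraph.

**Lemma 5.1** *Let $D$ be a digraph on $\{1,\dots,n\}$ in which every arc $(i,j)$ has $i<j$. Put $c_{ii}=0$, and for $i<j$ put*
$$c_{ij}=c_{ji}=\begin{cases}j-i+1&\text{if }(i,j)\text{ is an arc of }D,\\ j-i+2&\text{otherwise.}\end{cases}$$
*Then $C$ is a metric, a Demidenko matrix and a Van der Veen matrix. Moreover, $k$ disjoint paths which visit all cities, start in $s_1,\dots,s_k$ and end in $t_1,\dots,t_k$ have total length at least*
$$L=n-k+\sum_i t_i-\sum_i s_i.$$
*Equality holds exactly if all of them are directed paths of $D$.*

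*Proof.* For the distances $|i-j|$, both (1) and (2) hold with slack $2(l-j)\ge2$. Adding 1 or 2 to each off-diagonal entry preserves these inequalities, and it also preserves the triangle inequality. The paths make $n-k$ steps. A step from $a$ to $b$ costs at least $b-a+1$, with equality exactly if $(a,b)$ is an arc of $D$. ∎

**Theorem 4** *Given a graph $H$ and an integer $q$ with $2\le q\le|V(H)|$, one can construct in polynomial time a number $L$ and an instance of the $k$-Path-TSP with $k=4q$ such that*

*(i) the distance matrix is a metric, a Demidenko matrix and a Van der Veen matrix, and*

*(ii) there is a solution of length at most $L$ if and only if $H$ has a clique of size $q$.*

*Hence the $k$-Path-TSP on such matrices is W[1]-hard with respect to $k$, and NP-hard if $k$ is part of the input.*

*Proof.* Number the vertices of $H$, and assume that $H$ has an edge. We construct an acyclic digraph $D$ with $k$ sources and $k$ sinks. A *routing* is a set of $k$ disjoint directed paths from the sources to the sinks which visit all vertices. By Lemma 5.1, it suffices to specify a pairing of sources and sinks which is realized by a routing exactly if $H$ has a clique of size $q$.

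*Lanes.* There are $k$ *lanes* $0,\dots,k-1$, each with one source and one sink. Lane 0 is a directed path from its source to its sink, called the *road*. Every other lane has a set of *values*:

- For the lanes $1,\dots,q$ the values are the vertices of $H$.
- For lane $q+1$, the *edge lane*, they are the ordered pairs $(y,z)$ of adjacent vertices.
- Each remaining lane has a single value.

The road is divided into consecutive *sections*. Certain pairwise vertex-disjoint arcs between inner vertices of the road are *slots*. A *stop* of lane $\lambda\ge1$ is a set of slots within one section, one slot for each value of $\lambda$. Every slot belongs to exactly one stop. Every section contains one stop, or two stops of different lanes, and every lane $\lambda\ge1$ has at least one stop.

The remaining arcs of $D$ are called *jumps*. For each lane $\lambda\ge1$ they lead

- from its source to the head of every slot of its first stop,
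- from the tail of every slot of a stop to the head of the slot with the same value in its next stop, and
- from the tail of every slot of its last stop to its sink.

At places specified below the edge lane is *released*. This means that the jumps between two consecutive stops are present for all pairs of values. We number the sources first, then the inner vertices of the road, and then the sinks. All arcs are then increasing.

*Routings.* Since $D$ is acyclic, a set of arcs is a routing exactly if it leaves every non-sink once and enters every non-source once. Thus a routing uses all road arcs which are not slots. A slot is unused if and only if its head is entered by a jump, and also if and only if its tail is left by a jump.

Starting at the source of a lane, we see by induction that exactly one slot in each of its stops is unused. The values of these slots agree, except across a release. Conversely, every such choice of values gives a routing.

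At an unused slot of lane $\lambda$, the salesman arriving along the road continues on lane $\lambda$, and the salesman arriving on lane $\lambda$ continues along the road. So the salesmen are permuted by the transpositions $(0\ \lambda)$, in the order in which the unused slots occur on the road.

*Tests.* A section with a single stop of lane $\lambda$ acts as $(0\ \lambda)$, whatever the values are. Every permutation of the lanes is a product of $O(k)$ such transpositions. We can therefore insert any fixed permutation into the road.

Let $x_\lambda$ be the value of a lane $\lambda\in\{1,\dots,q\}$, and let $(y,z)$ be the current value of the edge lane. To examine the inequality $x_\lambda\le y$, take a section with one stop of each of these two lanes. Sort its slots by the numbers $x_\lambda$ and $y$ which they carry, breaking ties in favour of the left side of the inequality. The unused slot of lane $\lambda$ comes first exactly if $x_\lambda\le y$.

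The two products of the transpositions $(0\ \lambda)$ and $(0\ \ q{+}1)$ are mutually inverse 3-cycles. So the section acts as a 3-cycle $\gamma$ if the inequality holds, and as $\gamma^{-1}$ otherwise. After appending the fixed permutation $\gamma$, it acts as the 3-cycle $\gamma^2$ or as the identity, respectively. All 3-cycles are conjugate. By adding fixed permutations before and after, we obtain a *test*: it acts as a 3-cycle of our choice if the inequality holds, and as the identity otherwise. The reverse inequality, and inequalities involving $z$, are tested in the same way.

The road consists of one block for each pair $1\le\lambda<\mu\le q$. This block tests
$$x_\lambda\le y,\qquad y\le x_\lambda,\qquad x_\mu\le z,\qquad z\le x_\mu.$$
The edge lane is released between consecutive blocks and nowhere else. To give every lane a stop, we begin the first block with two consecutive single-stop sections for each lane $\lambda\ge1$, whose effects cancel. There are $M=2q(q-1)$ tests. They can all be passed exactly if there are pairwise adjacent vertices $x_1,\dots,x_q$, that is, if $H$ has a clique of size $q$.

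*The pairing.* It remains to choose the 3-cycles so that failed tests cannot compensate for each other. Name each salesman after his initial lane, and list the salesmen in the order of their current lanes. Start from the list $0,1,\dots,4q-1$. Move salesman $2q-1$ to the right past the salesmen $2q,\dots,4q-1$, two positions at a time. Then do the same with the salesmen $2q-2,\dots,0$. This gives $2q^2\ge M$ moves. Each move is a 3-cycle on three consecutive lanes and creates two inversions in the list.

Assign the first $M$ of these 3-cycles to the tests, in order. Prescribe for each salesman the sink of the lane which he occupies after these $M$ moves. The prescribed final list has $2M$ inversions, and it is reached if all tests are passed. A 3-cycle on consecutive lanes adds at most two inversions to any list. So if some test fails, the final list has at most $2M-2$ inversions and is not the prescribed one. This proves (ii).

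The digraph has $O(q^3)$ stops, each with $O(|V(H)|^2)$ slots, so the construction takes polynomial time. The last statement follows because the clique problem is NP-hard, and W[1]-hard with respect to $q$. ∎

Since $k=4q$, an $f(k)\,n^{o(k)}$ time algorithm for either matrix class would find cliques of size $q$ in $f'(q)\,|V(H)|^{o(q)}$ time for some function $f'$.

Lemma 5.1 also shows that the symmetry assumption in Theorems 1 and 3(a) is needed.

**Corollary 5.2** *If distances to and from the exceptional cities may be asymmetric, then the TSP with $k$ exceptional cities is W[1]-hard with respect to $k$. This holds even if $C$ is both a Demidenko and a Van der Veen matrix.*

*Proof.* By [9, Theorem 1], the following problem is W[1]-hard with respect to $k$: given a digraph and a set $X$ of $k$ vertices whose deletion leaves it acyclic, decide whether it has a Hamiltonian cycle.

Split every $x\in X$ into a source $x^+$, which takes its outgoing arcs, and a sink $x^-$, which takes its incoming arcs. Number the resulting acyclic digraph topologically and apply Lemma 5.1, with the cities $x^+$ as starts and the cities $x^-$ as ends. Add every $x\in X$ as an exceptional city. The arcs $(x^-,x)$ and $(x,x^+)$ get length 0, and all other arcs at $x$ get length $|L|+1$. The tours of length at most $L$ correspond exactly to the Hamiltonian cycles of the given digraph. ∎

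## 6 Conclusions and perspectives

Both solvable cases of the Path-TSP extend to every fixed number $k$ of paths. If the paths are linked into a tour through exceptional cities with symmetric distances, the degree of the polynomial does not depend on $k$. If the pairing of their ends is prescribed, the problem is solvable in $n^{O(k)}$ time, but it is not fixed-parameter tractable unless FPT = W[1].

Both matrix classes are closed under taking principal submatrices. So Theorems 1 and 3(a) also apply when $k$ symmetric pairs of entries at known positions have been changed arbitrarily: one declares one city of each pair exceptional. This includes tours with $k$ prescribed or forbidden edges.

Two questions remain open. The matrices of Lemma 5.1 need not be Kalmanson matrices, that is, they need not satisfy $c_{im}+c_{jl}\le c_{il}+c_{jm}$ in addition to (1). Is the $k$-Path-TSP fixed-parameter tractable on Kalmanson matrices, or at least for points in convex position? And if neither the exceptional cities nor the numbering of the other cities is given, can both be found in $f(k)\,n^{O(1)}$ time?
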